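# A nearly linear hierarchical algorithm with guaranteed relative accuracy for truncated multivariate normal expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the integral of a function $H$ over a box in $\mathbb R^N$ against a normal density whose precision matrix $A$ has nested off-diagonal blocks of rank at most $r$. Huang, Fang, Turkiyyah, Cao, Genton and Keyes proposed a hierarchical Fourier method for this integral. It costs $O(N)$ at a fixed resolution and has no error bound. We give a deterministic algorithm that reaches relative error $\varepsilon$ in $N(\log(N/\varepsilon))^{O(r)}$ operations, up to a factor logarithmic in the magnitude of the data. Operations are exact and include one-dimensional integrals, and $H$ is a product of log-concave factors. We need one scale condition. It holds if the numbers $A_{ii}(b_i-a_i)^2$ are bounded, whatever the condition number of $A$, and it holds for every box if $A$ is well conditioned. Both examples of Huang et al. are covered. In their exponential example we show that their Fourier representation needs order $N^{1/4}$ modes to reach a fixed accuracy.

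## 1. Introduction

The subject of this paper is the integral

$$\phi=\frac{(\det A)^{1/2}}{(2\pi)^{N/2}}\int_{a_1}^{b_1}\!\!\cdots\int_{a_N}^{b_N}H(x)\,e^{-\frac12x^TAx}\,dx, \tag{1.1}$$

where $A$ is symmetric positive definite and $-\infty\le a_i<b_i\le\infty$. Likelihoods of censored, probit and skew-normal models have this form. Since $\phi$ is typically exponentially small in $N$, the relevant measure of accuracy is relative error.

Most methods in use rely on sampling [1, 2], accelerated by hierarchical or sparse factorizations [3, 4]. General log-concave integration is also randomized, with cost polynomial in $N$ and $1/\varepsilon$ [5]. Among deterministic methods, recursive quadrature handles Markov chains [6], and Barvinok's interpolation method gives quasi-polynomial algorithms for weakly dependent Lipschitz perturbations of a Gaussian [7]. Rohrbach et al. [8] bound tensor-train ranks of Gaussian densities whose precision matrices have low-rank off-diagonal blocks. Their error is measured in $L^2$, which does not control the relative error of a small box probability.

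Our starting point is the work of Huang et al. [9], continued in [10]. They bisect the variables recursively, remove each coupling by a Gaussian Fourier transform, and store a function of a few "effective variables" at every tree node. With a fixed number $M$ of Fourier modes this costs $O(N)$. The construction is carried out in [9] for a tridiagonal and an exponential matrix, and sketched for higher rank. No result there says how large $M$ must be for a given accuracy.

We prove a nearly linear bound at guaranteed accuracy for every fixed rank, for log-concave factors and under condition (2.1) below. To our knowledge, no such bound was known even for the exponential matrix. The decoupling recursion is that of [9], and we add three ingredients.

1. Each node function is negligible beyond a polylogarithmic multiple of its natural scale, so a small table represents it.
2. Expanding about the mean of the truncated law limits the cancellation at every node simultaneously.
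3. Such an expansion point can be found in nearly linear time, although $A$ may be ill conditioned.

Several ideas are borrowed. The matrix splitting is akin to multiscale stochastic realization [11]. The covariance estimate adapts a transport argument of Klartag [12]. The decay estimate uses slice variables [13] and the device, familiar from local limit theorems, of isolating a random set of smooth coordinates. Shifting the expansion point is exponential tilting, as in [2]. The search for that point proceeds level by level as in multigrid [14], and its lazy updates are modelled on the randomized linear programming method of Dong, Lee and Ye [15].

Section 2 states the result. Section 3 sets up the recursion, Section 4 analyses it, and Section 5 assembles the algorithm. Section 6 returns to the two examples of [9] and lists limitations, and Section 7 concludes. The Appendix contains the optimization routine.

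## 2. Low-rank Structure and Main Result

As in [9], let $N=2^h$, with $h\ge3$, and bisect the index set recursively. Node $v$ has index set $I_v$, and the children of a parent $p$ are labelled $1$ and $2$.

We say that $A$ has **nested rank $r$** if there are subspaces $S_v\subset\mathbb R^{I_v}$ of dimension at most $r$, with $S_{\rm root}=\{0\}$ and $S_{\rm leaf}=\mathbb R$, such that at every parent

- $S_p\subset S_1\oplus S_2$, and
- the block $A[I_1,I_2]$ has its columns in $S_1$ and its rows in $S_2$.

This is the hierarchically semiseparable format, and it expresses the "low-rank" and "low-dimensional" hypotheses of [9]. The input consists of the diagonal of $A$ and the small matrices representing these inclusions and blocks in orthonormal bases $U_v$ of $S_v$.

For $K\ge1$ let $J=\{i:A_{ii}(b_i-a_i)^2>K\}$. Our **scale condition** is

$$A\succeq K^{-1}\operatorname{diag}(A_{ii}\mathbf 1_{i\in J}). \tag{2.1}$$

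If $J$ is empty, it places no restriction on $A$. If $A$ has condition number at most $K$, it holds for all boxes, including orthants.

We take $H(x)=\sum_{q=1}^P\alpha_q\prod_iu_{q,i}(x_i)$ with real $\alpha_q$. Each $u_{q,i}\ge0$ is log-concave, upper semicontinuous, and not almost everywhere zero on $[a_i,b_i]$. Let $\phi_q$ be the integral (1.1) of the $q$th product. We are given $R$ such that each $u_{q,i}(x)e^{-A_{ii}x^2/(4K)}$ attains its maximum on $[a_i,b_i]$ at a point with $\sqrt{A_{ii}}\,|x|\le R$. For $H=1$ one can take $R=\max_i\sqrt{A_{ii}}\operatorname{dist}(0,[a_i,b_i])$.

An **operation** is an exact arithmetic operation, comparison, rounding, elementary function, or one-dimensional integral $\int_{a_i}^{b_i}u_{q,i}(x)^\beta e^{-\alpha x^2+zx}dx$ with $0<\beta\le1$, $\alpha>0$, $z\in\mathbb C$. For $H=1$ the last is a difference of error functions, as in [9].

**Theorem 2.1.** *Let $A$ have nested rank $r$ and satisfy (2.1), and let $H$ be as above. For $0<\varepsilon<1/2$, a deterministic algorithm returns $\tilde\phi$ with*

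$$|\tilde\phi-\phi|\le\varepsilon\sum_q|\alpha_q|\phi_q$$

*in at most*

$$C(r,K)\,PN\left[(\log(N/\varepsilon))^{O(r)}+(\log N)^{O(r)}\log(2+R)\right]$$

*operations. The constants in the exponents are absolute. If all $\alpha_q\ge0$, and in particular if $H=1$, the relative error is at most $\varepsilon$.*

**Remark.** A monomial in $k$ of the variables is a signed sum of at most $2^k$ log-concave products with disjoint supports. Moments are therefore obtained with error $\varepsilon$ times the corresponding absolute moment.

From now on, $C$ and $c$ denote positive constants depending only on $r$ and $K$.

## 3. Divide and Conquer on the Cluster Tree

### 3.1 A Positive Definite Splitting

It suffices to treat one product $H=\prod_iu_i$. Rescale so that $A_{ii}=1$, and restore orthonormal bases by an upward sweep of QR factorizations. By (2.1),

$$A^\circ=A-(2K)^{-1}\operatorname{diag}(\mathbf 1_{i\in J})\succeq A/2 .$$

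Matrices attached to a cluster are extended by zero where needed.

**Theorem 3.1.** *In $O(r^3N)$ operations one can write $A^\circ=\sum_pL_pL_p^T+\operatorname{diag}(d_i)$. Here $d_i>0$, the sum runs over parents, and $L_p$ has at most $r$ columns, all in $S_1\oplus S_2$.*

*Proof.* Starting with $D_{\rm root}=A^\circ$, we construct positive definite matrices of the form $D_v=A^\circ[I_v,I_v]-U_vB_vU_v^T$. By nestedness,

$$D_p=\begin{pmatrix}X&FG^T\\GF^T&Z\end{pmatrix},$$

where $F$ and $G$ have full column rank and columns in $S_1$ and $S_2$. If the off-diagonal block vanishes, $L_p$ is empty.

Otherwise put $T_-=G^TZ^{-1}G$ and $T_+=(F^TX^{-1}F)^{-1}$. For $T\succ0$,

$$D_1:=X-FTF^T\succ0\iff T\prec T_+,\qquad D_2:=Z-GT^{-1}G^T\succ0\iff T\succ T_- .$$

The Schur complement $X-FT_-F^T$ is positive definite, so $T_-\prec T_+$. Choose $T=(T_-+T_+)/2=SS^T$ and $L_p=\binom{FS}{GS^{-T}}$. Then $D_p=D_1\oplus D_2+L_pL_p^T$, and both children have the required form. At the leaves, $D_v=d_i$.

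The computation needs only $U_1^TX^{-1}U_1$ and $U_2^TZ^{-1}U_2$. The Woodbury identity

$$\big(U^T(W+UBU^T)^{-1}U\big)^{-1}=(U^TW^{-1}U)^{-1}+B$$

gives all the matrices $U_v^TA^\circ[I_v,I_v]^{-1}U_v$ in an upward sweep, and then the two required matrices on the way down. Each node costs $O(r^3)$. ∎

The same upward sweep, applied to $A$ with the matrix determinant lemma, gives $\det A$. We therefore drop the prefactor in (1.1).

### 3.2 Parent–child Relations and Effective Variables

Absorb all one-variable terms into the weights

$$\psi_i(x)=u_i(x)\mathbf 1_{[a_i,b_i]}(x)\exp\!\big(-\tfrac12(d_i+\mathbf 1_{i\in J}/(2K))x^2\big).$$

Call a log-concave weight of positive integral **admissible** if it vanishes outside an interval of length $\sqrt K$, or if it stays log-concave after multiplication by $e^{x^2/(4K)}$. The $\psi_i$ are admissible. Admissibility survives translation and multiplication by $e^{\theta x-\alpha x^2}$ with $\alpha\ge0$. An **admissible law** has density proportional to $e^{-x^TMx/2}$ times a product of admissible weights, where $M\succeq0$ and $M_{ii}\le1$.

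Let $M_v$ be the sum of $L_pL_p^T$ over the subtree rooted at $v$. Its diagonal is at most $1$, so $\|M_v\|\le|I_v|$. For a *field* $\theta\in S_v$ define

$$f_v(\theta)=\log\int e^{\theta\cdot x-\frac12x^TM_vx}\prod_{i\in I_v}\psi_i(x_i)\,dx,$$

and let $\mu_{v,\theta}$ be the corresponding admissible law. We must compute $f_{\rm root}(0)$.

Fix a node $o$, a field $\theta\in S_o$, and a *centre* $m\in\mathbb R^{I_o}$. Put

$$\psi_i^m(x)=\psi_i(m_i+x)\,e^{(\theta-M_om)_ix}.$$

For $v$ in the subtree of $o$, let $\nu_v$ be the law with density proportional to $e^{-x^TM_vx/2}\prod_{i\in I_v}\psi_i^m(x_i)$.

We define matrices $E_v$ downward, starting with $E_o$ empty. For $k=1,2$, factor the rows $I_k$ of $[E_p,\,L_p]$ as $E_kR_k$, where $E_k$ has full column rank and $R_kR_k^T=I$. The columns of $E_v$ lie in $S_v$, so there are at most $r$ of them. Also $E_vE_v^T=M_o[I_v,I_v]-M_v$, so the rows of $E_v$ have norm at most $1$. Set

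$$h_v(w)=\int e^{\mathrm i\,w\cdot E_v^Tx-\frac12x^TM_vx}\prod_{i\in I_v}\psi_i^m(x_i)\,dx .$$

With $\gamma$ the standard normal density, $e^{-|L_p^Tx|^2/2}=\int\gamma(t)e^{\mathrm i\,t\cdot L_p^Tx}dt$. Hence

$$h_p(w)=\int\gamma(t)\,h_1\big(R_1(w,t)\big)\,h_2\big(R_2(w,t)\big)\,dt, \tag{3.1}$$

$$f_o(\theta)=\theta\cdot m-\tfrac12m^TM_om+\log h_o(0). \tag{3.2}$$

The ratio $\chi_v=h_v/h_v(0)$ is the characteristic function of $Y_v=E_v^Tx$ under $\nu_v$.

## 4. Log-concavity based Analysis

We use four known facts.

- **(F1)** Linear images of log-concave laws are log-concave. If a density is $e^{-x^TMx/2}$ times a log-concave function, with $M\succeq0$, its covariance $\Gamma$ satisfies $\Gamma^{-1}\succeq M$ [16].
- **(F2)** A log-concave real variable $Y$ with standard deviation $\sigma$ satisfies $\Pr(|Y-\mathbb EY|>t\sigma)\le e^{1-t}$, and the supremum of its density is within absolute constants of $1/\sigma$ [17]. Its Poincaré constant is at most $12\sigma^2$ [18].
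- **(F3)** At its mean, a log-concave density on $\mathbb R^k$ is at least $e^{-k}$ times its supremum [19].
- **(F4)** A sum of Hilbert-space martingale differences with norms at most $\beta_i$ has norm above $t(\sum\beta_i^2)^{1/2}$ with probability at most $2e^{-t^2/2}$ [20].

Let $\sigma(\theta)$ be the standard deviation of an admissible weight tilted by $e^{\theta x}$. Then $\sigma^2\le2K$. The derivative of $\sigma^2$ is the third central moment, which is $O(\sigma^3)$ by (F2). So $1/\sigma$ is Lipschitz, and

$$\sigma(\theta)/\sigma(\theta')\le C(1+|\theta-\theta'|). \tag{4.1}$$

### 4.1 A Covariance Bound

Klartag [12] bounded the covariance of a log-concave law on a cube in terms of the pure second derivatives of its potential. We need a weighted variant. Its proof is an infinitesimal form of his triangular transport argument.

**Lemma 4.1.** *For an admissible law, let $\sigma_i^2$ be the variance of $x_i$ given the other coordinates. Then the covariance satisfies $\Gamma\preceq C\operatorname{diag}(\mathbb E\sigma_i^2)$. In particular, $\Gamma\preceq CI$.*

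*Proof.* By truncation, mollification and dominated convergence, we may assume that the weights are $e^{-V_i}$ with $V_i$ smooth on compact intervals. Write the density as $\pi=e^{-\Phi}$, and put $\mathcal Dg=\pi^{-1}\operatorname{div}(\pi g)$.

Suppose $g$ is smooth and each $g_i$ vanishes on the two faces normal to the $i$th axis. Then, for smooth $F$,

$$\mathbb E[F\,\mathcal Dg]=-\mathbb E[g\cdot\nabla F],\qquad \mathbb E(\mathcal Dg)^2=\mathbb E\sum_{i,k}\partial_ig_k\,\partial_kg_i+\mathbb E\,g^T\nabla^2\Phi\,g. \tag{4.2}$$

For the second identity, integrate

$$\mathcal D\big((g\cdot\nabla)g\big)=g\cdot\nabla\mathcal Dg+\sum_{i,k}\partial_ig_k\,\partial_kg_i+g^T\nabla^2\Phi\,g,$$

noting that $(g\cdot\nabla)g$ is also tangent to the faces.

Let $F=\xi\cdot(x-\mathbb Ex)$. Let $\pi_k$ be the density of $(x_1,\dots,x_k)$, and let $F_k=\mathbb E[F\mid x_1,\dots,x_k]$. Define $g_k(x_1,\dots,x_k)$ successively by integrating

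$$\sum_{i\le k}\partial_i(\pi_kg_i)=-\pi_kF_k$$

in $x_k$ from the lower endpoint. The equation for $k-1$ shows that $g_k$ also vanishes at the upper endpoint. Thus $\mathcal Dg=-F$ and $\nabla g$ is triangular, so (4.2) gives

$$\operatorname{Var}F=\mathbb E\,\xi\cdot g,\qquad \operatorname{Var}F\ge\sum_i\mathbb E\big[(\partial_ig_i)^2+V_i''g_i^2\big].$$

Now take a one-dimensional log-concave density $e^{-W}$ of variance $\sigma^2$, and a function $g$ vanishing at the endpoints. Apply the first identity of (4.2) to a centred primitive of $g$, and use Cauchy–Schwarz and the Poincaré inequality. This gives

$$\mathbb Eg^2\le12\sigma^2\,\mathbb E(\mathcal Dg)^2=12\sigma^2\,\mathbb E[g'^2+W''g^2].$$

We apply this on lines parallel to the $i$th axis. If $V_i''\ge1/(2K)$, the conditional potential has $W''=V_i''+M_{ii}\le(1+2K)V_i''$. If the interval has length at most $\sqrt K$, the conditional density is within a factor $e^{K/8}$ of one with $W''=V_i''$. In both cases,

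$$\mathbb E[(\partial_ig_i)^2+V_i''g_i^2]\ge c\,\mathbb E[g_i^2/\sigma_i^2].$$

By Cauchy–Schwarz, $\operatorname{Var}F=\mathbb E\,\xi\cdot g\le(\sum_i\xi_i^2\,\mathbb E\sigma_i^2)^{1/2}(C\operatorname{Var}F)^{1/2}$. ∎

### 4.2 Decay of the Node Functions

The characteristic function of a uniform variable decays slowly. The next result shows that decay is nevertheless fast at frequencies whose individual coordinates are moderate. These are the only frequencies that we will need in (3.1).

**Theorem 4.2.** *Let $x\in\mathbb R^n$ have an admissible law, and let $T\ge1$ and $\lambda\ge20+\log n$. If $|\xi|_\infty\le T$ and $\xi\cdot x$ has standard deviation $\sigma\ge CT\lambda^3$, then $|\mathbb Ee^{\mathrm i\xi\cdot x}|\le e^{-\lambda}$.*

*Proof.* We find a random line along which $x$ is almost exactly Gaussian and the phase oscillates rapidly.

*Step 1: coordinate scales.* Translate so that $\mathbb Ex=0$, and absorb the linear terms into the weights $\psi_i$. By (F1), $M\Gamma M\preceq M$. With Lemma 4.1, this shows that $G_i=\sum_{k\ne i}M_{ik}x_k$ has mean zero and variance at most $C$. Hence the event $\mathcal E_i=\{|G_i|\le C\lambda\}$ fails with probability at most $e^{-3\lambda}$.

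The density of $x_i$ given the other coordinates $x_{-i}$ is

$$\pi_i(t)\propto\psi_i(t)e^{-M_{ii}t^2/2-G_it}.$$

Let $\ell_i\le C$ be its standard deviation when $G_i=0$. By (4.1), $\mathbb E\sigma_i^2\le C\ell_i^2$, so

$$\Gamma\preceq C\operatorname{diag}(\ell_i^2). \tag{4.3}$$

On $\mathcal E_i$, (4.1) also gives $\sup\pi_i\le C\lambda/\ell_i$. The conditional mean of $x_i$ is a $2K$-Lipschitz function of $G_i$ with average zero. Therefore $\mathbb E\big[|(Mx)_i|\mid x_{-i}\big]\le C\lambda$ on $\mathcal E_i$.

*Step 2: auxiliary variables.* Put $s_i=c\ell_i/\lambda^2$. Independently for each $i$, draw $z_i$ uniformly from $[0,\psi_i(x_i)]$ and set $y_i=x_i+s_i\zeta_i$, with $\zeta_i$ standard normal. The slice $J_i=\{\psi_i\ge z_i\}$ is an interval. Given $(y,z)$, the vector $x$ is Gaussian with precision $M+\operatorname{diag}(s_i^{-2})$, restricted to $\prod_iJ_i$.

Let $\delta_i$ be the indicator of $[y_i-2\lambda s_i,\,y_i+2\lambda s_i]\subset J_i$. It equals $1$ if $|\zeta_i|\le\lambda$ and $x_i\pm3\lambda s_i\in J_i$. For $d=\pm3\lambda s_i$,

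$$\Pr(x_i+d\notin J_i\mid x)=\Big(1-\frac{\psi_i(x_i+d)}{\psi_i(x_i)}\Big)_+\le\Big(1-\frac{\pi_i(x_i+d)}{\pi_i(x_i)}\Big)_++|d\,(Mx)_i| .$$

By unimodality, the first term on the right has $\pi_i$-average at most $|d|\sup\pi_i$. If the constant in $s_i$ is small, the whole right side has average at most $1/8$ on $\mathcal E_i$. So on $\mathcal E_i$, given all variables with index other than $i$, we have $\delta_i=1$ with probability at least $1/2$.

Consequently $p_i=\Pr(\delta_i=1\mid\delta_1,\dots,\delta_{i-1})$ is at least $\frac12\Pr(\mathcal E_i\mid\delta_1,\dots,\delta_{i-1})$. Markov's inequality gives $\Pr(p_i<1/4)\le2e^{-3\lambda}$.

*Step 3: the direction.* Let $v=\Gamma\xi/\sigma$. Then $\xi\cdot v=\sigma$ and $v^T\Gamma^{-1}v=1$. By (F1) and (4.3),

$$v^TMv\le1,\qquad \sum_iv_i^2/\ell_i^2\le C,\qquad |v|\le C .$$

Put $g_i=v_i\delta_i/p_i$ if $p_i\ge1/4$, and $g_i=v_i$ otherwise. The $g_i-v_i$ are martingale differences bounded by $3|v_i|$. Apply (F4) to $\xi\cdot(g-v)$ and to $M^{1/2}(g-v)$, using $M_{ii}\le1$.

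Outside an event of probability $2ne^{-3\lambda}+4e^{-\lambda^2/2}$, determined by $(y,z)$, the vector $g$ is supported on $\{i:\delta_i=1\}$ and

$$\xi\cdot g\ge\sigma-CT\lambda\ge\sigma/2,\qquad q^2:=g^TMg+\sum_ig_i^2/s_i^2\le C\lambda^4 .$$

In particular, $\omega=\xi\cdot g/q\ge\lambda$.

*Step 4: integration along the line.* For such $(y,z)$, condition also on the line $x+\mathbb Rg$. Then $x=x_*+Wg/q$, where $W$ is standard normal restricted to an interval $(\alpha,\beta)$. Since $|g_i|/q\le s_i$, the event $|\zeta|_\infty\le\lambda$ forces $\alpha+\lambda\le W\le\beta-\lambda$. By Markov's inequality, this has conditional probability at least $1/2$, outside a further event of probability $4ne^{-\lambda^2/2}$.

It follows that $\alpha\le-\lambda/2$. Otherwise, with $Z$ standard normal, log-concavity of the normal tail would bound that conditional probability by

$$\frac{\Pr(Z\ge\alpha+\lambda)}{\Pr(Z\ge\alpha)}\le\frac{\Pr(Z\ge\lambda/2)}{\Pr(Z\ge-\lambda/2)}<\frac12 .$$

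Likewise $\beta\ge\lambda/2$. Hence $|\mathbb Ee^{\mathrm i\omega W}|\le e^{-\lambda^2/2}+4e^{-\lambda^2/8}$. This bound and the exceptional probabilities add up to less than $e^{-\lambda}$. ∎

### 4.3 Choice of the Centre

Errors in (3.1) are amplified by the factor $h_1(0)h_2(0)/h_p(0)$, which depends on the centre.

Call $m$ a **good centre** for $(o,\theta)$ if the following holds at every parent $p$ in the subtree of $o$. Under $\nu_1\otimes\nu_2$, the orthogonal projection $y$ of $x_{I_p}$ onto $S_1\oplus S_2$ has a density $\pi$ with

$$\pi(0)\ge e^{-k}\sup\pi,\qquad k=\dim(S_1\oplus S_2)\le2r .$$

**Theorem 4.3.**

*(i) The mean of $\mu_{o,\theta}$ is a good centre.*

*(ii) Suppose $o$ is a parent and $\tau$ minimizes $f_1(\theta_1)+f_2(\theta_2)+|\tau|^2/2$, where $(\theta_1,\theta_2)=\theta+L_o\tau$. Then the mean of $\mu_{1,\theta_1}\otimes\mu_{2,\theta_2}$ is a good centre for $(o,\theta)$.*

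*Proof.* (i) Fix $p$ and write $M_o=M_1+M_2+Q$, so that $Q\succeq0$. By nestedness, $x^TQx$ depends on $x_{I_p}$ only through $y$. Integrating out the coordinates outside $I_p$ shows that under $\nu_o$ the vector $y$ has density $q\propto\pi e^{-W}$. Here $W$ is smooth, $0\preceq\nabla^2W\preceq\|Q\|I$, and $\nabla W(y)$ is the projection of $\mathbb E[(Qx)_{I_p}\mid y]$ onto $S_1\oplus S_2$.

Since $\nu_o$ has mean zero, $\mathbb Ey=0$ and $\mathbb E\nabla W(y)=0$. By convexity,

$$\mathbb E[\nabla W(y)\cdot y]=\mathbb E[(\nabla W(y)-\nabla W(0))\cdot y]\ge0 .$$

Fix $y^*$ with $\pi(y^*)>0$ and put $y_t=(1-t)y+ty^*$. The preceding facts give $\mathbb E[W(y_t)-W(y)]\le O(t^2)$. A change of variables gives $\mathbb E[q(y_t)/q(y)]\le(1-t)^{-k}$. By Jensen's inequality and the log-concavity of $\pi$,

$$-k\log(1-t)\ge t\big(\log\pi(y^*)-\mathbb E\log\pi(y)\big)-O(t^2).$$

Divide by $t$, let $t\to0$, and use $\mathbb E\log\pi(y)\le\log\pi(0)$.

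(ii) Optimality means $\tau=-L_o^Tm$, so $\theta-M_om=(\theta_1,\theta_2)-(M_1+M_2)m$. Thus the $\psi_i^m$ are the weights of the two child problems centred at their own means. Part (i) covers every parent below $o$, and (F3) covers $o$. ∎

**Lemma 4.4.** *There is $\kappa=\kappa(r,K)>0$ with the following property. Let $m$ be within $\kappa N^{-2}$ of a good centre, and put $Q_v=I+\mathbb E_{\nu_v}Y_vY_v^T$. Then throughout the subtree of $o$,*

$$Q_v\preceq C(I+\operatorname{Cov}Y_v),\qquad Q_v\preceq CN\,I,\qquad h_p(0)\ge cN^{-2r}h_1(0)h_2(0).$$

*If one weight $\psi_i^m$ is multiplied by $e^{\eta x}$ with $|\eta|\le\kappa/N$, these bounds persist, and $Q_v$ changes by at most a constant factor.*

*Proof.* First let $m$ be good. Log-concavity gives $\pi(ty)\ge e^{-k}\pi(y)$ for $0<t\le1$. Hence, for every Borel set $B$,

$$\Pr(y\in tB)\ge e^{-k}t^k\Pr(y\in B).$$

Suppose $\xi\cdot y$ has standard deviation $\sigma$ and mean $a\ge4\sigma$. Take $t=1/2$ and $B=\{|\xi\cdot y-a|\le a/2\}$. Chebyshev's inequality on both sides gives $16\sigma^2/a^2\ge c$. So $\mathbb E(\xi\cdot y)^2\le C\operatorname{Var}(\xi\cdot y)$ for all $\xi$. With Lemma 4.1 and $\|E_v\|^2\le N$, this proves the bounds on $Q_v$.

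It also gives $\mathbb E|y|^2\le C$. Taking $B$ to be a ball, we get $\Pr(|y|\le N^{-1/2})\ge cN^{-r}$. On this event $|L_p^Tx|\le1$. The last bound follows from

$$\frac{h_p(0)}{h_1(0)h_2(0)}=\mathbb E_{\nu_1\otimes\nu_2}e^{-|L_p^Tx|^2/2}.$$

The permitted perturbations tilt each $\nu_v$ by a vector of norm at most $2\kappa/N$, and translate it by at most $\kappa N^{-2}$. By Lemma 4.1 and (F2), the likelihood ratio of the tilt and its reciprocal are $1+O(\kappa)$ in $L^2$. By Cauchy–Schwarz, variances of linear forms change by a factor $1+O(\kappa)$, and their means change by $O(\kappa)$ standard deviations. An event of probability $\alpha$ keeps probability at least $\alpha^2/2$. The translation changes $Y_v$ and $L_p^Tx$ by at most $1$. All claims follow. ∎

Apply (3.2) to a parent and its children, with the centre of Theorem 4.3(ii). The difference below then equals $\log\big(h_1(0)h_2(0)/h_p(0)\big)$. So for every $\theta\in S_p$,

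$$0\le\min_\tau\Big\{f_1(\theta_1)+f_2(\theta_2)+\tfrac12|\tau|^2\Big\}-f_p(\theta)\le C\log N. \tag{4.4}$$

## 5. Algorithm Details

### 5.1 The Upward Pass

**Theorem 5.1.** *Given a vector within $\kappa N^{-2}$ of a good centre for $(o,\theta)$, one can compute $f_o(\theta)$ and the mean of $\mu_{o,\theta}$ to error $\eta<1/2$ in $C|I_o|(\log(N/\eta))^{O(r)}$ operations.*

*Proof.* Put $\lambda=C(\log^2N+\log(1/\eta))$ and $T_v=2\lambda(1+\operatorname{depth}v)$, so that $T_v\le\lambda^2$. Each $\chi_v$ has two properties.

- It is entire, and by (F2) it is bounded by $C$ where $(\operatorname{Im}w)^TQ_v\operatorname{Im}w\le c$.
- For real $w$ with $|w|\le T_v$ and $w^TQ_vw\ge C\lambda^{10}$, we have $|\chi_v(w)|\le e^{-\lambda}$. This follows from Lemma 4.4 and Theorem 4.2, since $|E_vw|_\infty\le|w|$.

*Tables.* Suppose we know a matrix $\tilde Q_v$ within a constant factor of $Q_v$. Tile $w$-space by unit cubes of the $\tilde Q_v$-norm. Keep the $O(\lambda^{5r})$ cubes that meet

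$$\{w:\ |w|\le T_v,\ w^T\tilde Q_vw\le C\lambda^{10}\}.$$

On each, interpolate $h_v$ at tensor Chebyshev points of degree $C\lambda$, and set the table to zero elsewhere. With exact samples, the error on $|w|\le T_v$ is at most $e^{-\lambda}h_v(0)$. Errors in the samples are amplified by at most $C\lambda^r$. At a leaf, the samples are one-dimensional integrals.

*Quadrature.* To sample $h_p$, define a matrix $G$ by

$$t^TGt=|t|^2+\sum_{k=1,2}\big(R_k(0,t)\big)^T\tilde Q_k\,R_k(0,t).$$

Apply the trapezoidal rule to (3.1) on a cubic lattice of mesh $c/\lambda$ in the $G$-norm. The normalized integrand $\gamma\chi_1\chi_2$ is bounded by $C\gamma(\operatorname{Re}t)$ in a strip of constant $G$-width. By Poisson summation, the quadrature error is at most $e^{-\lambda}$. The Gaussian weights sum to at most $C$, and those with $|t|>\lambda$ sum to at most $e^{-\lambda}$. We discard the latter.

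Sample points satisfy $|w|\le T_p+\lambda$, and $\|R_k\|\le1$. So the children's arguments have norm at most $T_p+2\lambda$, where their tables are valid. Both tables are nonzero only for $t$ in an explicit $G$-ball of radius $C\lambda^5$, which contains $O(\lambda^{6r})$ lattice points. A node therefore costs $C\lambda^{O(r)}$.

*Error.* Let $e_v$ be the table error on $|w|\le T_v$, divided by $h_v(0)$. While $e_1,e_2\le1$, Lemma 4.4 gives

$$e_p\le C\lambda^rN^{2r}(e_1+e_2+e^{-\lambda}).$$

There are at most $\log_2N$ levels, so every $e_v\le e^{-\lambda/2}$. The same bound holds for the samples.

*The matrices $\tilde Q_v$.* Sampling $h_p$ uses only the children's data, so it can be done before $\tilde Q_p$ is known. For $|u|\le2$,

$$2s^{-2}\big(1-\operatorname{Re}\chi_p(su)\big)=\mathbb E(u\cdot Y_p)^2+O(s^2N^2).$$

Taking $s=c/N$ and polarizing gives $Q_p$ to within $1/2$ in norm. Leaves are treated in the same way.

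*The mean.* Freeze all the $\tilde Q_v$. The computed $h_o(0)$ is then a linear function of the samples at any one leaf. One reverse differentiation sweep [21] finds all these linear functions at a constant multiple of the cost.

By the last statement of Lemma 4.4, the frozen scheme remains accurate when $\psi_i^m$ is multiplied by $e^{\eta'x}$, with $\eta'=c\eta/N$. For every $i$ we thus obtain $\mathbb E_{\nu_o}e^{\eta'x_i}$ to relative error $\eta'^2$. Its logarithm divided by $\eta'$ equals $\mathbb E_{\nu_o}x_i+O(\eta')$. ∎

### 5.2 Locating a Good Centre

Fix a level $j$, and attach a real vector $\tau_p$ to each parent of depth less than $j$. These vectors determine fields $\theta_v(\tau)$ through $\theta_{\rm root}=0$ and $(\theta_1,\theta_2)=\theta_p+L_p\tau_p$. Define the $1$-strongly convex function

$$\Psi_j(\tau)=\sum_{\operatorname{depth}v=j}f_v(\theta_v(\tau))+\tfrac12|\tau|^2 .$$

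The *gap* of $\tau$ is $\Psi_j(\tau)-\min\Psi_j$.

**Theorem 5.2.** *Fix a constant $C_1=C_1(r,K)$, and let $1\le j\le h$. Suppose we are given $\tau^0$ with gap at most $C_12^j\log N$. Suppose also that for each $v$ of depth $j$ we have a vector within $\kappa N^{-2}$ of a good centre for $(v,\theta_v(\tau^0))$. Then $CN(\log N)^{O(r)}$ operations produce*

- *a point $\tau$ with gap at most $2$, and*
- *for each $p$ of depth $j-1$, a vector within $\kappa N^{-2}$ of a good centre for $(p,\theta_p(\tau))$.*

The proof is in the Appendix. It applies to arbitrary admissible weights.

Delete from the output the components $\tau_p$ of depth $j-1$. By (4.4), the remaining vector has gap at most $2+C2^j\log N$ for $\Psi_{j-1}$. For large $C_1$, each level therefore supplies the input of the next. At a leaf every centre is good, so it remains to find a starting point with small gap at level $h$.

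**Lemma 5.3.** *A point with gap at most $CN\log N$ for $\Psi_h$ can be found with $O(\log(N(2+R)))$ applications of Theorem 5.2 at level $h$.*

*Proof.* Write $\psi_i=e^{-V_i}$. For $s\ge1$, the weights $\psi_i(sx)^{1/s^2}$ are admissible. Let $\Psi^{(s)}$ be their level-$h$ objective. With $V_i^*$ the convex conjugate, put

$$\Theta_s(\tau)=s^{-2}\sum_iV_i^*(s\theta_i(\tau))+\tfrac12|\tau|^2 .$$

By (F2), the $i$th terms of $\Psi^{(s)}$ and $\Theta_s$ differ by $\log\sigma_i(\theta_i)+O(1)$, where $\sigma_i$ is the standard deviation of the tilted weight. Moreover $|\theta_i(\tau)-\theta_i(\tau')|\le|\tau-\tau'|$. By (4.1), the difference $\Psi^{(s)}-\Theta_s$ changes between $\tau$ and $\tau'$ by at most

$$N\big(C+\log(1+|\tau-\tau'|)\big).$$

Both functions are $1$-strongly convex. If a point has gap $G$ for one and $G'$ for the other, then $G'\le G+N(C+\log(1+\sqrt{2G'}))$. Hence $G'\le2G+CN\log N$.

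Each $\psi_i$ has a mode $x_i^0$ with $|x_i^0|\le R+\sqrt K$, and $V_i^*(\theta)\ge V_i^*(0)+\theta x_i^0$. So the gap of $0$ for $\Theta_s$ is at most $(x^0)^TM_{\rm root}x^0/(2s^2)$. This is at most $1$ when $s\ge N(R+\sqrt K)$.

Start with the least such power of two. Reduce the gap for $\Psi^{(s)}$ to $2$ by Theorem 5.2, and replace $(s,\tau)$ by $(s/2,2\tau)$. Since $\Theta_{s/2}(2\tau)=4\Theta_s(\tau)$, the new gap is again at most $CN\log N$. Stop at $s=1$. ∎

### 5.3 Pseudo-algorithm and Proof of Theorem 2.1

> **Algorithm.** For each of the $P$ products:
> 1. Rescale and split $A$ (Theorem 3.1).
> 2. Find a starting point at level $h$ (Lemma 5.3).
> 3. For $j=h,\dots,1$, apply Theorem 5.2 and delete the deepest components of $\tau$.
> 4. Run the upward pass at the root with accuracy $\varepsilon/2$ (Theorem 5.1).

Step 3 ends with a vector within $\kappa N^{-2}$ of a good centre for the root. Step 4 therefore returns $\log\phi_q$ to within $\varepsilon/2$, and hence $\phi_q$ to relative error $\varepsilon$.

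Steps 2 and 3 cost $CN(\log N)^{O(r)}\log(2+R)$. Step 4 costs $CN(\log(N/\varepsilon))^{O(r)}$. Summing over $q$ proves Theorem 2.1. ∎

## 6. The Two Model Cases and Limitations

The experiments in [9] use $H=1$ and boxes that contain the origin and have sides at most $3$. Their tridiagonal matrix satisfies our hypotheses with $r=2$ and $K=36$. Their exponential matrix $A_{ik}=e^{-|z_i-z_k|}$ satisfies them with $r=2$ and $K=9$, for any distinct ordered points $z_i$. Both integrals therefore cost $N\operatorname{polylog}(N/\varepsilon)$.

A fixed resolution does not suffice to represent the node functions of the exponential case. Take $z_i=(i-\frac12)/N$ and the box $[-1,1]^N$. With the interface at $1/2$, the left child of the root in [9] carries the function

$$h(t)=\int_{[-1,1]^{N/2}}e^{\mathrm it\,\xi\cdot x-\frac12x^TA'x}dx,\qquad A'_{ik}=e^{-|z_i-z_k|}-e^{z_i+z_k-1},\qquad \xi_i=\sqrt2\,e^{z_i-1/2}.$$

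After filtering, it is represented there by a Fourier series of period $28$.

**Proposition 6.1.** *There is an absolute $c>0$ such that any trigonometric polynomial of period $28$ that is bounded by $2$ and approximates $h/h(0)$ within $c$ on $[-1,1]$ has degree at least $cN^{1/4}$.*

*Proof.* Let $g_i=1-x_i^2$ on the last $n=\lfloor\sqrt N/2\rfloor$ indices of the child, and $g_i=0$ elsewhere. Among these indices, $0\le A'_{ik}\le Cn/N$. So (4.2) gives $\mathbb E(\mathcal Dg)^2\le4n+Cn^3/N\le Cn$.

The marginals are symmetric and log-concave on $[-1,1]$, so $\mathbb Ex_i^2\le1/3$ and $\mathbb E\,\xi\cdot g\ge cn$. By (4.2) and Cauchy–Schwarz, $\sigma^2=\operatorname{Var}(\xi\cdot x)\ge cn$.

By (F2) and Taylor's theorem, $h/h(0)$ drops by an absolute constant between $0$ and $c/\sigma$. Bernstein's derivative inequality then forces degree at least $c\sigma$. ∎

The implementation in [9] uses the same $M$ at all nodes and does order $M^3$ work at each interior node. Resolving this function would thus cost it order $N^{7/4}$ or more. This is a statement about that representation, and is not a lower bound for other algorithms.

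Our result has the following limitations.

- It requires (2.1) and log-concave factors. The formal scheme of [9] allows arbitrary factors, without an accuracy guarantee.
- The constant from Lemma 4.1 is exponential in $K$. This is unavoidable for covariance bounds of this type [12, Remark 4.4], though perhaps not for the integration problem.
- The exponent $O(r)$ has not been optimized.
- We count exact operations, and report no implementation or rounding analysis.

## 7. Conclusions

For fixed nested rank, log-concave factors and the scale condition (2.1), truncated normal integrals can be computed deterministically to relative error $\varepsilon$, at a cost nearly linear in $N$ and polylogarithmic in $1/\varepsilon$. The method keeps the hierarchical Fourier recursion of [9]. It scales each table by a covariance and expands about a centre that controls cancellation on the whole tree. If the numbers $A_{ii}(b_i-a_i)^2$ are bounded, the condition number of $A$ does not enter.

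## Appendix. Proof of Theorem 5.2

We keep a local polynomial model at every node and rebuild it only when its argument has moved appreciably. The movements of two siblings obey a Pythagorean relation, which bounds the number of rebuilds.

### A.1 Regularity

Let $G$ be the gap of $\tau^0$. Put $\theta_v^0=\theta_v(\tau^0)$ and $\vartheta=cN^{-5}$. Define

$$F_v(\theta)=f_v(\theta)+\tfrac{\vartheta}{2}|\theta-\theta_v^0|^2\qquad(\operatorname{depth}v=j),$$

$$F_p(\theta)=\min_\tau\big\{F_1(\theta_1)+F_2(\theta_2)+\tfrac12|\tau|^2\big\}\qquad(\operatorname{depth}p<j),$$

where $(\theta_1,\theta_2)=\theta+L_p\tau$. At node $v$, write $\|z\|_\theta^2=z^*\nabla^2F_v(\theta)z$.

**Lemma A.1.** *The following hold uniformly over all nodes and all real $\theta$.*

*(a) $c\vartheta I\preceq\nabla^2F_v\preceq CI$.*

*(b) $F_v(\theta+z)$ is holomorphic for $\|z\|_\theta<c$, and differs there from its affine part by at most $C\|z\|_\theta^2$. Hence the local norms at two points at distance $s\le c$ agree within a factor $1+Cs$.*

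*(c) If the argument of $F_p$ moves by $z$, with $s=\|z\|_\theta\le c$, the optimal triple $(\theta_1,\theta_2,\tau)$ moves by a term linear in $z$ of norm exactly $s$, plus a remainder of norm at most $Cs^2$. The squared norm of a triple is the sum of the two squared local norms and $|\tau|^2$.*

*Proof.* At depth $j$, (a) follows from Lemma 4.1. Part (b) follows from (F2), which gives $\mathbb Ee^{z\cdot(x-\mathbb Ex)}=1+O(\|z\|_\theta^2)$.

Above depth $j$, write $F_p$ as a single minimum, over all the $\tau$'s in its subtree, of

$$\Phi=\sum_{v}F_v(\theta_v)+\tfrac12|\tau|^2,$$

where $v$ runs over the descendants of depth $j$. Let $L$ concatenate the corresponding matrices, so that $\|L\|^2\le N$. The Hessian form of $F_p$ is at most $C|z|^2$, and at least

$$\min_\tau\big(\vartheta|z+L\tau|^2+|\tau|^2\big)\ge|z|^2/(\vartheta^{-1}+N).$$

This proves (a).

Squared local norms add, so $\Phi$ satisfies (b) with the constants of depth $j$. At a minimizer, choose linear coordinates $(z,\zeta)$ in which the Hessian of $\Phi$ is the identity and $z$ depends only on $\theta$. Cauchy's estimates give

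$$\nabla_\zeta\Phi=\zeta+O(|z|^2+|\zeta|^2),\qquad\nabla^2_\zeta\Phi=I+O(|z|+|\zeta|),$$

with constants independent of dimension. The contraction principle yields a holomorphic critical point $\zeta(z)=O(|z|^2)$ for $|z|<c$. Substituting it proves (b). The same argument, applied to $F_1+F_2+|\tau|^2/2$, proves (c). ∎

### A.2 Local Models

Put

$$\rho=c/h^2,\qquad\rho_v=10\rho(1+\operatorname{depth}v),\qquad D=\lceil C\log^2N\rceil .$$

We choose the constant in $\rho$ so that every term $C\rho_v^2$ below is at most $\rho$.

A *model* at $v$ consists of an anchor $\hat\theta_v$ and a polynomial of degree $D$ approximating $F_v$ on

$$B_v=\{\theta:\|\theta-\hat\theta_v\|_{\hat\theta_v}\le\rho_v\}.$$

At depth $j$ it also contains polynomials for the coordinates of the mean of $\mu_{v,\theta}$.

By Lemma A.1(b), the Taylor polynomial has error at most $2^{-D}$ on twice this ball. We also use Markov's polynomial inequality: on the unit ball, a polynomial of degree $D$ has gradient at most $D^2$ times its supremum [22]. So a model with error $e\ge2^{-D}$ supplies gradients and Hessians with error $CD^4\rho^{-2}e$ in the local norms.

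We show that all model errors are at most $2^{-D/2}$. This is below any prescribed power of $1/N$ once the constant in $D$ is large, and we call such errors *negligible*.

*Building a model at depth $j$.* From a vector near a good centre at the anchor, Theorem 5.1 gives the mean at the anchor. The mean is $C$-Lipschitz in the field by Lemma 4.1. By Theorem 4.3(i), Theorem 5.1 is then available at all fields within Euclidean distance $cN^{-2}$.

Evaluate $f_v$ and the mean to accuracy $s^{D+1}$ on a tensor grid with $D+1$ points per axis and spacing $s=N^{-CD}$. Each coordinate $m_i$ of the mean satisfies

$$m_i(\theta+z)-m_i(\theta)=\frac{\mathbb E[(x_i-m_i)e^{z\cdot(x-m)}]}{\mathbb Ee^{z\cdot(x-m)}},$$

which is holomorphic and bounded for $\|z\|_\theta<c$. By Cauchy's estimates, forward differences give all derivatives of order at most $D$, of both $f_v$ and the $m_i$, with error $(CD)^{D+2}s$.

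The Euclidean radius of $B_v$ is at most $N^C$ by Lemma A.1(a). The resulting Taylor polynomials therefore have error at most $2^{1-D}$ on $B_v$. The cost is $C|I_v|(\log N)^{O(r)}$.

*Building a model at a parent.* Suppose the optimal $\tau$ at $\hat\theta_p$ is known to negligible error, and the optimal child fields lie within $2\rho$ of the children's anchors. By Lemma A.1, for every $\theta$ within $\rho_p+\rho$ of $\hat\theta_p$, the optimal child fields lie in the children's balls with margin at least $4\rho$. The linear prediction in Lemma A.1(c) is within $\rho$ of the optimum.

Starting from this prediction, take gradient steps in $\tau$ preconditioned by the Hessian at the anchor. The Hessian varies by a factor $1+O(\rho_p)$, so the steps contract by at least $1/2$. After $O(D)$ steps we have the optimal $\tau$ and $F_p(\theta)$. Their errors are at most $C(\log N)^{O(1)}$ times the children's model error.

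Choose a computable ellipsoid between the balls of radii $\rho_p$ and $\rho_p+\rho$. Fit a polynomial by least squares on a net of relative mesh $1/(2D^2)$, which has at most $(CD^2)^r$ points. By Markov's polynomial inequality, the supremum of a polynomial of degree $D$ is at most twice its maximum on this net.

Both the cost and the amplification of the children's errors are therefore at most $C(\log N)^{O(r)}$. Over $h$ levels the error stays below $2^{-D/2}$.

### A.3 Lazy Updates

Each model follows a *target*, initially equal to its anchor. Targets move in increments of local length at most $2\rho$. After an increment, while the target is farther than $\rho$ from the anchor, we move the anchor a distance $\rho$ towards it and rebuild.

At depth $j$, the old model supplies the mean at the new anchor. At a parent, we first compute the optimal child fields for the new anchor, which lies in the old ball. These become the children's targets. Once the children have finished updating, we rebuild the parent. The hypotheses of A.2 are thereby maintained.

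Let $\ell_v$ be the total length of the increments received by $v$. The distance from anchor to target stays $O(\rho)$. A rebuild reduces it by at least $(1-C\rho)\rho$, and an increment of length $s$ increases it by at most $(1+C\rho)s$. Thus

$$\#\{\text{rebuilds of }v\}\le(1+C\rho)\,\ell_v/\rho. \tag{A.1}$$

By Lemma A.1(c), one rebuild of a parent sends its children increments of lengths $s_1,s_2$ with

$$(s_1^2+s_2^2)^{1/2}\le(1+C\rho)\rho. \tag{A.2}$$

Negligible errors in norms and targets are absorbed in the factors $1+C\rho$.

### A.4 The Sweep and Its Cost

Create the models of depth $j$ with anchors $\theta_v^0$. Then process the parents from the bottom up. At $p$, minimize

$$g(\tau)=F_1(\theta_1)+F_2(\theta_2)+\tfrac12|\tau|^2,\qquad(\theta_1,\theta_2)=\theta_p^0+L_p\tau,$$

starting from $\tau_p^0$. Then create the model of $p$ with anchor $\theta_p^0$.

Put $G_p=g(\tau_p^0)-\min g$. These nonnegative numbers telescope:

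$$\sum_pG_p=\Psi_j(\tau^0)-F_{\rm root}(0)\le G .$$

We have $I\preceq\nabla^2g\preceq\beta I$ with $\beta=C|I_p|$. Gradient descent with step $1/\beta$ therefore reaches negligible error in $n=C\beta D$ steps. The children's targets follow the segments between iterates, subdivided into increments of length about $\rho$, and their models supply the gradients. Over all parents, the gradient evaluations cost $CN(\log N)^{O(r)}$.

We next bound the length of this polygon in the Hessian metric of $g$. For the exact iterates $\tau_k$, set

$$a_k=|\nabla g(\tau_k)|^2,\qquad \Delta_k=(\nabla g(\tau_{k+1})-\nabla g(\tau_k))\cdot(\tau_{k+1}-\tau_k).$$

By Cauchy–Schwarz, the $k$th segment has length at most $\sqrt{\Delta_k}$. Convexity and smoothness give $|\nabla g(\tau_{k+1})-\nabla g(\tau_k)|^2\le\beta\Delta_k$, and hence $a_{k+1}\le a_k-\beta\Delta_k$. Each step lowers $g$ by at least $a_k/(2\beta)$. Summation by parts gives

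$$\sum_k(k+1)\Delta_k\le\beta^{-1}\sum_ka_k\le2G_p .$$

By Cauchy–Schwarz again, the polygon has length at most $\sqrt{2G_p(1+\log n)}$. The gradient map is nonexpansive, so the computed iterates differ negligibly from the exact ones. Their polygon has length at most $C\sqrt{(1+G_p)\log N}$.

The children of $p$ receive increments only from this descent and from later rebuilds of $p$. By (A.1) and (A.2),

$$(\ell_1^2+\ell_2^2)^{1/2}\le(1+C\rho)\ell_p+C\sqrt{(1+G_p)\log N}.$$

Put $\Lambda_d=(\sum_{\operatorname{depth}v=d}\ell_v^2)^{1/2}$. Then $\Lambda_0=0$, and Minkowski's inequality gives

$$\Lambda_{d+1}\le(1+C\rho)\Lambda_d+C\sqrt{(2^j+G)\log N}.$$

Since $\rho h\le1$ and $G\le C_12^j\log N$, we get $\Lambda_d\le C2^{j/2}\log^2N$. By Cauchy–Schwarz and (A.1), there are at most $C2^j\log^4N$ rebuilds at each depth.

A rebuild costs $C2^{-j}N(\log N)^{O(r)}$ at depth $j$, and $C(\log N)^{O(r)}$ above it. The total cost is $CN(\log N)^{O(r)}$.

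### A.5 The Output

Descend from the root, computing the optimal $\tau_p$ for the current field $\theta_p$ as in A.2. Every field stays in its ball $B_v$, so no rebuild is needed.

The local excesses telescope, so the resulting $\tau$ minimizes the penalized objective to within $1$. At the minimizer $\tau^*$ of $\Psi_j$, the penalty is at most

$$\vartheta N|\tau^*-\tau^0|^2/2\le\vartheta NG\le1 .$$

Hence $\tau$ has gap at most $2$.

Strong convexity gives $|\tau-\tau^0|\le CN$, so the fields have moved by at most $CN^{3/2}$. At a parent $p$ of depth $j-1$, the penalty therefore contributes at most $C\vartheta N^2$ to the gradient in $\tau_p$. So $\tau_p$ is within $C\vartheta N^2$ of the minimizer in Theorem 4.3(ii).

By Lemma 4.1, the child means read from the models are within $C\vartheta N^{5/2}\le\kappa N^{-2}$ of the good centre given by that theorem. ∎
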